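\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\range}{\mathrm{range}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Tight spectral norm bounds for oversampled multilevel matrix coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel coarsening replaces the $n$ columns of a matrix $A$ by $c$ linear combinations of disjoint groups of columns, and approximates $A$ with the $k$ leading left singular vectors of the result. This paper determines how accurate any such method can be in the spectral norm when $2k\le c\le n$. If the groups and weights are chosen optimally for each matrix, the worst-case ratio of the squared error to $\sigma_{k+1}^2(A)$ is $\Theta(\min\{n/c,\,1+k/\log c\})$. It therefore stays bounded as $n$ grows, whereas the optimal ratio for column selection is $\Theta(n/c)$. We also find the order of the ratio under every limit on the group size, and hence for every number of matching levels. For $k\ge2$ and unrestricted $n$, the ratio exceeds one by $\Theta(1/(c^{2/(k-1)}-1))$, so any fixed ratio requires exponentially many columns in $k$. The main tool is a rounding theorem that turns overlapping groups with nonnegative weights into disjoint groups at a constant loss. The lower bounds apply to all coarsening algorithms. The upper bounds are existence results that use the right singular vectors of $A$.
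\end{abstract}

\section{Introduction}

A partial SVD of a large sparse matrix $A\in\RR^{m\times n}$ is often computed from a smaller matrix $C\in\RR^{m\times c}$. One takes the $k$ leading left singular vectors $H_k$ of $C$ and uses $H_kH_k^TA$ in place of the best rank $k$ approximation $A_k$. Usually $C$ consists of sampled columns, or of random combinations of all the columns~\cite{DKM,HMT}. Ubaru and Saad~\cite{US} proposed to build it by \emph{multilevel coarsening}. Columns are matched in pairs, each pair is replaced by one column, and the process is repeated. This adapts to the data and never increases the number of nonzeros.

Their algorithm keeps one rescaled column from each pair, and they mention the sum of the pair as an alternative. For one level, in which matched columns make an angle with tangent at most $\eps$, they obtain
\begin{equation}\label{eq:US}
\|A-H_kH_k^TA\|_2^2\le\|A-A_k\|_2^2+6\eps\|A\|_F^2 .
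\end{equation}
(Their proof treats matched columns as having equal norms.) The additive term can be much larger than the optimal error, and the bound says nothing about $c$. They leave open how many coarse columns a good rank $k$ approximation requires.

We answer this question in the spectral norm, for $2k\le c\le n$. We allow every matching rule, every linear way of combining matched columns, and an initial down-sampling step. Suppose that each coarse column combines at most $q$ columns of $A$, so that $s$ levels correspond to $q=2^s$. We prove that the best factor $\rho$ for which
\[
\|A-H_kH_k^TA\|_2^2\le\rho\,\|A-A_k\|_2^2
\]
can be guaranteed for all matrices is, up to absolute constants,
\begin{equation}\label{eq:intro}
\min\left\{\frac nc,\ \frac rc\Big(1+\frac{k}{\log r}\Big)\right\},
\qquad r=\max\{c,\,n/q\}.
\end{equation}
For $q=1$ this is the known factor $n/c$ of column selection~\cite{BDM}. For $s$ complete levels of matching it is $\min\{2^s,1+k/\log c\}$. Over the first levels, no way of combining columns improves on the best column selection by more than a constant in the worst case. After about $\log_2(1+k/\log c)$ levels, the factor for selection keeps doubling and the factor for coarsening does not. In particular, for $k\ge2$ every matrix has a coarsening with $2k$ columns and factor $O(k/\log k)$, whatever its size, and this order is optimal.

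The second problem we study is that of a factor close to one. For $k\ge2$, $c\ge 2k$, and no limit on $n$ or $q$, we show that $\rho-1$ is of order $1/(c^{2/(k-1)}-1)$. The additive term in~\eqref{eq:US} therefore cannot be replaced by $\eps\|A-A_k\|_2^2$ unless $c\ge(1+\Omega(1/\eps))^{(k-1)/2}$. The third problem is to serve all ranks with one coarse matrix, as~\eqref{eq:US} does. We show that a single coarsening achieves the factor $O(k)$ for all $k\le c/2$.

Most of the work lies in showing that~\eqref{eq:intro} is attained. Random spherical caps produce groups of the right quality, but these groups overlap. We prove that overlaps can always be removed with only a constant loss in accuracy and in the number of columns. Our aim is to locate the limits of coarsening, and we make no claim about running time.

Section~\ref{sec:back} reviews earlier work and the tools we need. Section~\ref{sec:coarsen} defines the model and outlines the construction. The bounds are proved in section~\ref{sec:analysis}, and section~\ref{sec:appl} draws consequences for multilevel schemes.

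\section{Background}\label{sec:back}

All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $X_S$ for the rows of $X$ indexed by $S$. Logarithms are natural unless a base is shown. The constants in $O$, $\Omega$, $\Theta$ and $\asymp$ are absolute. Throughout, $V\in\RR^{n\times k}$ has orthonormal columns, and its rows are $v_1^T,\dots,v_n^T$.

\subsection{Sampling, sketching and coarsening}

Boutsidis, Drineas and Magdon-Ismail~\cite{BDM} showed that the optimal squared spectral error ratio for a rank $k$ approximation spanned by $c\ge2k$ columns is $\Theta(n/c)$. This is the closest earlier result to ours. The spectral bounds for data-oblivious sketches contain a multiple of $\|A-A_k\|_F^2$~\cite{HMT,CNW}, so they too grow with $n$ when the trailing singular values are equal. See~\cite{EW} for a recent sharp analysis of such sketches. Sparse sketches that are fitted to data have been studied for the Frobenius norm~\cite{IVY,LLLVW}.

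For graph Laplacians, Loukas~\cite{Loukas} analyzes how well a coarsening preserves a given eigenspace, and bounds the loss from below by a $k$-means cost that depends on the instance. The survey~\cite{CSZ} covers further work on coarsening. We know of no earlier determination of the worst-case spectral error over all coarsenings of a matrix.

\subsection{Sparsification}

We use two extensions of the theorem of Batson, Spielman and Srivastava~\cite{BSS}. The first is the dual set lemma of~\cite[Section 3]{BDM}. Let $\sum_{j=1}^Nx_jx_j^T=I_k$, $\sum_{j=1}^Nu_ju_j^T=I_\ell$ and $k<c<N$. Then there are weights $s_j\ge0$, at most $c$ of them nonzero, with
\[
\sum_js_jx_jx_j^T\succeq(1-\sqrt{k/c})^2I,\qquad
\sum_js_ju_ju_j^T\preceq(1+\sqrt{\ell/c})^2I .
\]
The choice $u_j=e_j$ gives $s_j\le4N/c$. Any vectors can be put in isotropic position within their span, and $(1-1/\sqrt2)^2/4>1/50$. This yields the following fact.

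\begin{itemize}
\item[(B1)] For $w_1,\dots,w_N\in\RR^k$ and an integer $c\ge2k$, there is a set $J$ with $|J|\le c$ and
$\sum_{j\in J}w_jw_j^T\succeq\frac1{50}\min\{1,c/N\}\sum_{j=1}^Nw_jw_j^T$.
\end{itemize}

The second is due to Cohen, Nelson and Woodruff~\cite[Section 4]{CNW}. For any matrix $X$, $r\ge1$ and $0<\eps<1/2$, there is a diagonal $D_0$ with $O(r/\eps^2)$ nonzeros such that
$\|XD_0^2X^T-XX^T\|\le\eps(\|X\|^2+\|X\|_F^2/r)$. We need it in the following form.

\begin{itemize}
\item[(B2)] Let $r\ge k$, and let $F$ have $n$ rows, $\|F\|\le1$ and $\|F\|_F^2\le r$. There is a nonnegative diagonal $D$ with $O(r)$ nonzeros such that $\|FD\|\le1$ and $V^TFD^2F^TV\succeq\frac13V^TFF^TV$.
\end{itemize}

To derive it, let the rows of $Y$ be an orthonormal basis of the row space of $V^TF$, and stack $F$ on $Y$ to form $X$. Then $\|X\|^2\le2$ and $\|X\|_F^2\le2r$. With $\eps=1/8$ we get $FD_0^2F^T\preceq\frac32I$ and $YD_0^2Y^T\succeq\frac12I$, so $D=\sqrt{2/3}\,|D_0|$ has the stated properties.

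\subsection{Matrix discrepancy}

Kyng, Luh and Song~\cite[Corollary 1.6]{KLS} strengthened the solution of the Kadison--Singer problem~\cite{MSS} as follows. For finitely many vectors $z_\alpha$ there are signs $\varepsilon_\alpha$ with
\[
\Big\|\sum_\alpha\varepsilon_\alpha z_\alpha z_\alpha^T\Big\|\le4\,\Big\|\sum_\alpha\|z_\alpha\|^2z_\alpha z_\alpha^T\Big\|^{1/2}.
\]
We use a rectangular version.

\begin{itemize}
\item[(B3)] If $\sum_\alpha\|d_\alpha\|^2y_\alpha y_\alpha^T$ and $\sum_\alpha\|y_\alpha\|^2d_\alpha d_\alpha^T$ both have norm at most $\sigma^2$, there are signs with $\|\sum_\alpha\varepsilon_\alpha y_\alpha d_\alpha^T\|\le8\sigma$.
\end{itemize}

To see this, discard zero terms and put $z_\alpha=(t_\alpha y_\alpha,\,d_\alpha/t_\alpha)$, where $t_\alpha^2=\|d_\alpha\|/\|y_\alpha\|$. The diagonal blocks of $\sum\|z_\alpha\|^2z_\alpha z_\alpha^T$ are twice the two sums in (B3). The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, which here is at most $4\sigma^2$. Finally, $\sum\varepsilon_\alpha y_\alpha d_\alpha^T$ is a block of $\sum\varepsilon_\alpha z_\alpha z_\alpha^T$.

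\section{Coarsening}\label{sec:coarsen}

\subsection{Aggregation matrices}

We call $P\in\RR^{n\times c}$ an \emph{aggregation matrix} if each of its rows has at most one nonzero. The supports of its columns are the \emph{aggregates}, and $C=AP$ is the coarse matrix. Zero rows and zero columns are allowed. We say that $P$ is \emph{normalized} if its nonzero columns have unit norm. Let $\CP(n,c,q)$ be the set of aggregation matrices whose aggregates have at most $q$ elements.

Suppose that we discard some columns and then perform $s$ levels of matching, replacing each matched pair by a linear combination of its two columns. The result is $AP$ with $P\in\CP(n,c,2^s)$. Conversely, every such $P$ arises in this way if no angle condition is imposed, since each aggregate can be merged along a binary tree. A scheme that keeps one rescaled column per pair, such as Algorithm~2 of~\cite{US}, stays in $\CP(n,c,1)$ at all levels.

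Let $H_k$ hold the $k$ leading left singular vectors of $C$, omitting any whose singular value is zero. Ties may be broken arbitrarily. Define
\[
\rho(n,k,c,q)=\sup_A\ \inf_{P\in\CP(n,c,q)}\frac{\|A-H_kH_k^TA\|^2}{\|A-A_k\|^2},
\qquad
\rho_\infty(k,c)=\sup_{n\ge c}\rho(n,k,c,n),
\]
where $A$ ranges over all matrices with $n$ columns and rank greater than $k$. The analysis is in terms of
\[
\lambda(V,P)=\lambda_{\min}(V^T\Pi V)=1-\|(I-\Pi)V\|^2 ,
\]
where $\Pi$ is the orthogonal projector onto $\range(P)$. This is the squared cosine of the largest angle that a vector in $\range(V)$ makes with $\range(P)$. If $P$ is normalized, then $\Pi=PP^T$.

\subsection{Coarsening by spherical caps}

Algorithm~\ref{alg:caps} outlines the construction that attains the second term in~\eqref{eq:intro}. It groups columns by the directions of the vectors $v_i$. All its weights are nonnegative. Each step is justified in section~\ref{sec:back} or section~\ref{sec:analysis}.

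\begin{algorithm}[h]
\caption{Coarsening by spherical caps}\label{alg:caps}
\begin{algorithmic}[1]
\Statex {\bf Input:} $A$, its $k$ leading right singular vectors $V$, and integers $c\ge2k$ and $q\ge1$.
\Statex {\bf Output:} $C=AP$ with $P\in\CP(n,c,q)$.
\State Set $r=\max\{c,n/q\}$.
\State Form overlapping aggregates from Gaussian caps of probability $1/r$. \Comment{Lemma~\ref{lem:caps}}
\State Replace them by $O(r)$ disjoint aggregates. \Comment{Theorem~\ref{thm:round}}
\State Cut the aggregates into pieces of size at most $q$, and normalize.
\State Keep at most $c$ of the pieces. \Comment{(B1)}
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

\subsection{Angles and errors}

We first show that the worst-case error ratio is governed by $1/\lambda(V,P)$. Bounds like part (a) below are standard for the best approximation in $\range(C)$; see~\cite[Theorem 9.1]{HMT} and~\cite[Lemma 3.1]{BDM}. We need them for $H_k$ itself.

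\begin{lemma}\label{lem:upper}
Let $V$ hold the $k$ leading right singular vectors of $A$, let $P$ be a normalized aggregation matrix, and let $\lambda=\lambda(V,P)>0$.
\begin{itemize}
\item[(a)] $\|A-H_kH_k^TA\|^2\le(1+4/\lambda)\,\sigma_{k+1}^2(A)$.
\item[(b)] If $1-\lambda\le\delta$ and $0<\delta<1/2$, then $\|A-H_kH_k^TA\|^2\le\frac{1+2\delta}{1-2\delta}\,\sigma_{k+1}^2(A)$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\sigma=\sigma_{k+1}(A)$. Since $\|P\|\le1$, we have $\sigma_{k+1}(C)\le\sigma$.

\emph{Part (a):} Let $z$ be a unit vector orthogonal to $H_k$. Write $A^Tz=y_1+y_2$ with $y_1=A_k^Tz\in\range(V)$. Then $y_2\perp y_1$, $\|y_2\|\le\sigma$, and
\[
\sqrt\lambda\,\|y_1\|\le\|P^Ty_1\|\le\|C^Tz\|+\|y_2\|\le2\sigma .
\]
Hence $\|A^Tz\|^2\le(1+4/\lambda)\sigma^2$.

\emph{Part (b):} The case $\sigma=0$ follows from (a), so scale to $\sigma=1$. Let $Z$ be an orthonormal basis of $\range(H_k)^\perp$ with $CC^TZ=Z\Lambda$, where $\Lambda$ is diagonal and $0\preceq\Lambda\preceq I$. Put $\beta=\|A^TZ\|^2$ and $\tau=1/(1-2\delta)>1$. We must show that $\beta\le2\tau-1$, so we may assume $\beta>\tau$.

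Let $U_1,\Sigma,V_1$ hold the singular triplets of $A$ with $\sigma_i^2>\tau$. These are among the first $k$. With $X=U_1^TZ$, the inequality $AA^T\preceq\tau I+U_1(\Sigma^2-\tau I)U_1^T$ gives
\begin{equation}\label{eq:beta}
\beta\le\tau+\|(\Sigma^2-\tau I)^{1/2}X\|^2 .
\end{equation}
The matrix $R=(I-\Pi)A^TZ$ satisfies $R^TR\preceq\beta I-\Lambda$. Since $\|(I-\Pi)V_1\|^2\le\delta$, we have $V_1^TR=E(\beta I-\Lambda)^{1/2}$ with $\|E\|^2\le\delta$. Multiplying $AA^TZ-Z\Lambda=AR$ by $U_1^T$ gives
$\Sigma^2X-X\Lambda=\Sigma E(\beta I-\Lambda)^{1/2}$.
Solving this equation by iteration, we obtain $(\Sigma^2-\tau I)^{1/2}X=\sum_{j\ge0}L_jER_j$, with diagonal factors
\[
L_j=(I-\tau\Sigma^{-2})^{1/2}(\tau\Sigma^{-2})^j,\qquad
R_j=(\beta I-\Lambda)^{1/2}(\Lambda/\tau)^j .
\]
Summing the geometric series shows that $\sum_jL_j^2\preceq I$ and
\[
\Big\|\sum_jR_j^2\Big\|\le\max_{0\le x\le1}\frac{\tau(\beta-x)}{\tau-x}=\frac{\tau(\beta-1)}{\tau-1}=\frac{\beta-1}{2\delta}.
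\]
The sum $\sum_jL_jER_j$ is the product of a block row, a block diagonal matrix and a block column, so its squared norm is at most $(\beta-1)/2$. Now~\eqref{eq:beta} gives $\beta\le2\tau-1$.
\end{proof}

The next lemma is a converse. Its matrix generalizes the example in~\cite[Theorem 9.1]{BDM}, where $V$ is a constant vector.

\begin{lemma}\label{lem:lower}
Let $n>k$, $T>0$ and $A=\begin{bmatrix}TV^T\\ I_n\end{bmatrix}$, so that $\sigma_{k+1}(A)=1$. For every $P\in\RR^{n\times c}$ and every matrix $B$ of rank at most $k$ with columns in $\range(AP)$,
\[
\|A-B\|^2\ge\frac1{\lambda(V,P)+T^{-2}} .
\]
If $\lambda(V,P)<1$, the restriction on the rank of $B$ can be dropped.
\end{lemma}

\begin{proof}
Put $\lambda=\lambda(V,P)$. If $\lambda=1$, use $\|A-B\|\ge\sigma_{k+1}(A)$. Otherwise take a unit vector $x\in\range(V)$ with $\|\Pi x\|^2=\lambda$, and let $w=(I-\Pi)x/\sqrt{1-\lambda}$. Then $w$ is a unit vector, $P^Tw=0$ and $\langle x,w\rangle^2=1-\lambda$. Hence $\|(I-VV^T)w\|^2\le\lambda$. The vector
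\[
z=\begin{bmatrix}T^{-1}V^Tw\\ (I-VV^T)w\end{bmatrix}
\]
satisfies $A^Tz=w$ and $\|z\|^2\le T^{-2}+\lambda$. It is orthogonal to $\range(AP)$, so $\|(A-B)^Tz\|=1$.
\end{proof}

Letting $T\to\infty$, we see that $\rho(n,k,c,q)\ge1/\lambda_0$ whenever some $V$ has $\lambda(V,P)\le\lambda_0$ for all $P\in\CP(n,c,q)$. Our lower bounds all use matrices of this form. They therefore hold for matrices with at most $k+1$ nonzeros per column, and for any way of extracting a rank $k$ approximation from $\range(C)$.

\subsection{Overlapping aggregates}

We now drop disjointness and replace $P$ by an entrywise nonnegative matrix $F$ with $\|F\|\le1$. The quantity $\|F\|_F^2$ takes the place of the number of columns. The aggregates come from thresholding a Gaussian projection. This device is familiar from semidefinite rounding~\cite{KMS,CMM}, and related random partitions of spectral embeddings appear in~\cite{LRTV,LOT}.

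\begin{lemma}\label{lem:caps}
Let $W\in\RR^{n\times k}$ be nonzero with $\|W\|\le1$, and let $r\ge2$. There is an entrywise nonnegative matrix $F$ with $n$ rows such that $\|F\|\le1$, $\|F\|_F^2\le r$, and
\[
FF^T\succeq\frac{\log r}{2\|W\|_F^2+\log r}\,WW^T .
\]
\end{lemma}

\begin{proof}
Let $w_i^T$ be the rows of $W$, let $\nu_i=\|w_i\|$, and let $g$ be a standard Gaussian vector in $\RR^k$. Choose $t\ge0$ with $\Pr(g_1>t)=1/r$. Put $\mu=r\varphi(t)$, where $\varphi$ is the standard normal density. Then
\[
\EE[g_1\mid g_1>t]=\mu\ge t,\qquad \EE[g_1^2\mid g_1>t]=1+t\mu .
\]
Define $u\in\RR^n$ by $u_i=\nu_i$ if $\langle g,w_i\rangle>t\nu_i$, and $u_i=0$ otherwise. Let $f=u/\|u\|$, with $f=0$ if $u=0$, and set $K=r\,\EE[ff^T]$. The vector $f$ is nonnegative and takes finitely many values. Hence $K=FF^T$ for a nonnegative $F$, and $\|F\|_F^2=\mathrm{Tr}\,K\le r$.

Since $\langle u,\nu\rangle=\|u\|^2$, we have $K\nu=r\,\EE u=\nu$. The rows and columns of $K$ with $\nu_i=0$ vanish. On the other indices $\nu$ is a positive eigenvector of a symmetric nonnegative matrix, so $\|K\|=1$ by the Perron--Frobenius theorem.

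For each $i$ with $\nu_i>0$, split $g$ into its components along $w_i$ and orthogonal to it. This gives
\[
r\,\EE[ug^T]=\mu W,\qquad
r\,\EE\big[\|u\|^2gg^T\big]=\|W\|_F^2I+t\mu W^TW\preceq(\|W\|_F^2+\mu^2)I .
\]
For $x\in\RR^n$ and $y=W^Tx$, the Cauchy--Schwarz inequality yields
\[
\mu\|y\|^2=r\,\EE\big[\langle f,x\rangle\,\|u\|\langle g,y\rangle\big]
\le(x^TKx)^{1/2}(\|W\|_F^2+\mu^2)^{1/2}\|y\| .
\]
Thus $K\succeq\mu^2(\|W\|_F^2+\mu^2)^{-1}WW^T$. Finally, $r=\mu/\varphi(t)\le\sqrt{2\pi\mu^2}\,e^{\mu^2/2}$. Using $\log x\le x/e$, we get $\log r\le(\pi/e+1/2)\mu^2\le2\mu^2$, and the lemma follows.
\end{proof}

\subsection{Removing the overlaps}

The next lemma assigns each index to a single aggregate, starting from a fractional assignment. We round one binary digit at a time, as in~\cite{LSV}. A matrix is \emph{stochastic} if it is nonnegative and its rows sum to one.

\begin{lemma}\label{lem:assign}
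For $i$ in a finite set and $1\le j\le N$, let $x_i\in\RR^k$ and $0\le p_{ij}\le h_i\le1$. Suppose that $\|x_i\|\le1$ and $\sum_ih_i^2x_ix_i^T\preceq3I$. For a stochastic matrix $\xi$ put
\[
\Phi(\xi)=\sum_{i,j}\xi_{ij}p_{ij}\,x_ie_j^T,\qquad
M(\xi)=\max_j\sum_i\xi_{ij}p_{ij}^2 .
\]
If $M(\xi)\le2$, there is a stochastic matrix $\hat\xi$ with entries in $\{0,1\}$ such that $M(\hat\xi)\le26^2$ and $\|\Phi(\hat\xi)-\Phi(\xi)\|\le1300$.
\end{lemma}

\begin{proof}
By continuity, for large $L$ there is a stochastic $\xi^{(L)}$ with entries in $2^{-L}\mathbb Z$ such that $M(\xi^{(L)})\le3$ and $\|\Phi(\xi^{(L)})-\Phi(\xi)\|\le1$. For $l=L,\dots,1$ we pass from a stochastic $\xi^{(l)}$ with entries in $2^{-l}\mathbb Z$ to a stochastic $\xi^{(l-1)}$ with entries in $2^{-(l-1)}\mathbb Z$. Write $M_l=\max\{3,M(\xi^{(l)})\}$.

Call a position $(i,j)$ odd if $2^l\xi^{(l)}_{ij}$ is odd. Each row has an even number of odd positions, which we pair arbitrarily. For a pair $\alpha=(i,j,j')$ define
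\[
d_\alpha=p_{ij}e_j-p_{ij'}e_{j'},\qquad
a_\alpha=p_{ij}e_j+p_{ij'}e_{j'},\qquad
y_\alpha=\begin{bmatrix}x_i\\ a_\alpha\end{bmatrix}.
\]
Then $\|d_\alpha\|^2\le2$ and $\|y_\alpha\|^2\le3$. Every odd position has $\xi^{(l)}_{ij}\ge2^{-l}$, so
\[
\sum_\alpha(d_\alpha d_\alpha^T+a_\alpha a_\alpha^T)=2\sum_{(i,j)\ \mathrm{odd}}p_{ij}^2e_je_j^T\preceq2^{l+1}M_lI,
\]
\[
\sum_{\alpha=(i,j,j')}\|d_\alpha\|^2x_ix_i^T\preceq2^l\sum_ih_i^2x_ix_i^T\preceq3\cdot2^lI .
\]
It follows that
\[
\Big\|\sum_\alpha\|y_\alpha\|^2d_\alpha d_\alpha^T\Big\|\le6\cdot2^lM_l,\qquad
\Big\|\sum_\alpha\|d_\alpha\|^2y_\alpha y_\alpha^T\Big\|\le3\cdot2^l+4\cdot2^lM_l\le6\cdot2^lM_l .
\]
Since $8\sqrt6<20$, (B3) provides signs for which
\[
\Delta=2^{-l}\sum_\alpha\varepsilon_\alpha y_\alpha d_\alpha^T
\quad\text{satisfies}\quad
\|\Delta\|\le20\cdot2^{-l/2}\sqrt{M_l}.
\]
For each pair, add $2^{-l}\varepsilon_\alpha$ at position $(i,j)$ and subtract it at position $(i,j')$. This defines $\xi^{(l-1)}$.

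The upper block of $\Delta$ is the resulting change in $\Phi$. The $j$-th diagonal entry of its lower block is the change in $\sum_i\xi_{ij}p_{ij}^2$. Therefore $M_{l-1}\le M_l+\|\Delta\|$, which implies $\sqrt{M_{l-1}}\le\sqrt{M_l}+10\cdot2^{-l/2}$. As $\sum_{l\ge1}2^{-l/2}<2.42$, we have $\sqrt{M_l}\le\sqrt3+24.2<26$ for all $l$. The total change in $\Phi$ is at most $1+20\cdot26\cdot2.42<1300$. Take $\hat\xi=\xi^{(0)}$.
\end{proof}

We can now prove the rounding theorem. Nonnegativity lets us read $F$ as the mean of a random aggregation matrix. We then set aside a few columns as singletons, chosen so that their contribution dominates the rounding error in every direction.

\begin{theorem}\label{thm:round}
There is an absolute constant $\kappa>0$ with the following property. Let $V\in\RR^{n\times k}$ have orthonormal columns, let $r\ge k$, and let $F$ be an entrywise nonnegative matrix with $n$ rows, $\|F\|\le1$ and $\|F\|_F^2\le r$. Then there is a nonnegative normalized aggregation matrix $P$ with $O(r)$ columns such that
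\[
V^TPP^TV\succeq\kappa\,V^TFF^TV .
\]
\end{theorem}

\begin{proof}
By (B2), at the cost of a factor $3$, we may assume that $F$ has $N=O(r)$ columns.

\emph{Fractional assignment:} As in the classical converse of the Schur test, put
\[
b=\sum_{l\ge0}(F^TF/2)^l\mathbf 1,\qquad h=Fb .
\]
Entrywise, $b\ge\mathbf 1$ and $F^TFb=2(b-\mathbf 1)\le2b$. Also $\|h\|^2\le\|b\|^2\le4N$. If $h_i=0$, then row $i$ of $F$ is zero. If $h_i>0$, define
\[
\xi_{ij}=F_{ij}b_j/h_i,\qquad p_{ij}=h_i/b_j .
\]
Then $\xi$ is stochastic, $\xi_{ij}p_{ij}=F_{ij}$, $p_{ij}\le h_i$, and $\sum_i\xi_{ij}p_{ij}^2=(F^TFb)_j/b_j\le2$.

\emph{Singletons:} We choose three sets of $O(r)$ indices. The first is $S_1=\{i:h_i>1\}$, which has at most $4N$ elements.

For the second, apply (B2) to $F'=\diag(\min\{h_i,1\})$, with $\max\{k,4N\}$ in place of $r$. The matrix $F'D$ is diagonal with entries in $[0,1]$. Its support $S_2$ therefore satisfies
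\begin{equation}\label{eq:S2}
\sum_{i\in S_2}v_iv_i^T\succeq\frac13\sum_{i=1}^n\min\{h_i,1\}^2v_iv_i^T .
\end{equation}

The third is a set of maximal volume, as in~\cite{MO}. Let $S_3$ maximize $\det\sum_{j\in S_3}v_jv_j^T$ among sets of size $\min\{n,2k-1\}$. The maximum is positive. For $i\notin S_3$, put $B=\sum_{j\in S_3\cup\{i\}}v_jv_j^T$ and $\ell_j=v_j^TB^{-1}v_j$. These $2k$ numbers sum to $k$. Since $\det(B-v_jv_j^T)=(1-\ell_j)\det B$, the smallest of them is $\ell_i$. Hence $\ell_i\le1/2$, so $2v_iv_i^T\preceq B$, that is,
\begin{equation}\label{eq:S3}
v_iv_i^T\preceq\sum_{j\in S_3}v_jv_j^T .
\end{equation}

Let $S=S_1\cup S_2\cup S_3$ and $\Gamma=V_S^TV_S$, which is invertible. Put $J=\{i\notin S:h_i>0\}$ and $x_i=\Gamma^{-1/2}v_i$. For $i\in J$ we have $h_i\le1$, and $\|x_i\|\le1$ by~\eqref{eq:S3}. By~\eqref{eq:S2}, $\sum_{i\in J}h_i^2x_ix_i^T\preceq3I$.

\emph{Rounding:} Apply Lemma~\ref{lem:assign} to the rows in $J$. Let $Q\in\RR^{n\times N}$ have entries $\hat\xi_{ij}p_{ij}$ in these rows and zeros elsewhere. Then $Q$ is an aggregation matrix, $\|Q\|\le26$, and
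\[
\|\Gamma^{-1/2}(V^TQ-V_J^TF_J)\|\le1300 .
\]
Let $P$ consist of the vectors $e_i$ for $i\in S$ and the normalized nonzero columns of $Q$. For every $y\in\RR^k$ we have $\|\Gamma^{1/2}y\|=\|V_Sy\|\le\|P^TVy\|$ and $\|Q^TVy\|\le26\|P^TVy\|$. Therefore
\[
\|F^TVy\|\le\|F_S^TV_Sy\|+\|Q^TVy\|+1300\,\|\Gamma^{1/2}y\|\le1327\,\|P^TVy\| .\qedhere
\]
\end{proof}

\subsection{The optimal error}

\begin{theorem}\label{thm:main}
Let $n,k,c,q$ be positive integers with $2k\le c\le n$, and put $r=\max\{c,n/q\}$. Then
\[
\rho(n,k,c,q)\asymp\min\left\{\frac nc,\ \frac rc\Big(1+\frac k{\log r}\Big)\right\}.
\]
In particular, $\rho(n,k,c,n)\asymp\min\{n/c,\,1+k/\log c\}$ and $\rho_\infty(k,c)\asymp1+k/\log c$.
\end{theorem}

\begin{proof}
\emph{Upper bound:} Let $V$ hold the $k$ leading right singular vectors of $A$. Applying (B1) to its rows gives a column selection $P$ with $\lambda(V,P)\ge c/(50n)$.

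For the other term, apply Lemma~\ref{lem:caps} with $W=V$, and then Theorem~\ref{thm:round}. This gives an aggregation matrix $P_1$ with $O(r)$ columns and
\[
\lambda(V,P_1)\ge\frac{\kappa\log r}{2k+\log r}.
\]
Cut each column of $P_1$, with support $S$, into $\lceil|S|/q\rceil$ columns that have disjoint supports of size at most $q$, and normalize them. This adds at most $n/q\le r$ columns and can only enlarge the range. Call the result $P_2$, and apply (B1) to the columns of $V^TP_2$. We obtain a normalized $P\in\CP(n,c,q)$ with
\[
\lambda(V,P)=\Omega\Big(\frac cr\cdot\frac{\log r}{k+\log r}\Big).
\]
Lemma~\ref{lem:upper}(a), applied to the better of the two constructions, proves the upper bound.

\emph{Lower bound:} First take any $V$ whose first column is $\mathbf 1/\sqrt n$. The aggregates cover at most $\min\{n,cq\}=nc/r$ indices, so $\lambda(V,P)\le c/r$. Hence
\begin{equation}\label{eq:low1}
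\rho(n,k,c,q)\ge r/c .
\end{equation}

Next suppose that $n\ge64k$. For an $a\times k$ standard Gaussian matrix $X$, each of the events $\|X\|>\sqrt a+\sqrt k+t$ and (when $a\ge k$) $\sigma_k(X)<\sqrt a-\sqrt k-t$ has probability at most $e^{-t^2/2}$~\cite[Theorem II.13]{DS}. Let $G$ be an $n\times k$ standard Gaussian matrix. Then $\sigma_k(G)\ge\sqrt n/2$ except with probability at most $e^{-9/2}$.

Put $\psi(a)=a\log(en/a)$ and $\psi(0)=0$. On $[0,n]$ this function is increasing and concave, and $\psi(a)\ge a$. There are at most $e^{\psi(a)}$ sets of $a$ rows. We take $t^2=6\psi(a)$ and use a union bound. Except with probability at most $\sum_{a\ge1}e^{-2a}<1/6$, all nonempty sets $S$ satisfy
\[
\|G_S\|^2\le\Big(\sqrt k+(1+\sqrt6)\sqrt{\psi(|S|)}\Big)^2\le2k+24\,\psi(|S|).
\]
Fix a matrix $G$ with both properties, and let $V=G(G^TG)^{-1/2}$.

Consider any $P\in\CP(n,c,q)$, which we may normalize without changing its range. Its aggregates $S_1,\dots,S_c$ have mean size at most $\min\{q,n/c\}=n/r$. Thus
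\[
k\,\lambda(V,P)\le\|V^TP\|_F^2\le\sum_{j=1}^c\|V_{S_j}\|^2\le\frac{4c}n\big(2k+24\,\psi(n/r)\big).
\]
Since $r\ge2$, we have $\psi(n/r)=(n/r)\log(er)\le\frac52(n/r)\log r$. It follows that $\lambda(V,P)\le8c/n+240\,c\log r/(rk)$, and so
\begin{equation}\label{eq:low2}
\rho(n,k,c,q)\ge\frac1{248}\min\left\{\frac nc,\ \frac{rk}{c\log r}\right\}.
\end{equation}
If $n<64k$, then $n/c<32$, and~\eqref{eq:low2} holds because $\rho\ge1$. Together, \eqref{eq:low1} and~\eqref{eq:low2} prove the lower bound.
\end{proof}

The theorem does not extend to $c=k$. Take $n=k+1$ and $\range(V)=\mathbf 1^\perp$. An aggregation matrix with $k$ columns has a zero row or an aggregate with two elements. Some unit vector $w$ with at most two nonzeros therefore satisfies $P^Tw=0$, and $\|(I-VV^T)w\|^2\le2/(k+1)$. The proof of Lemma~\ref{lem:lower} then gives $\rho\ge(k+1)/2$, although $n/c\le2$.

\subsection{Errors close to the optimum}

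Once $c$ is exponential in $k$, Theorem~\ref{thm:main} says only that $\rho_\infty$ is bounded. The next result gives the order of $\rho_\infty-1$ over the whole range. Its exponent is that of quantization on a sphere of dimension $k-1$~\cite{GL}. The proof uses random rounding to a grid, as in~\cite{AK}, to keep the constants independent of $k$.

\begin{theorem}\label{thm:near}
For $k\ge2$ and $c\ge2k$,
\[
\rho_\infty(k,c)-1\asymp\frac1{c^{2/(k-1)}-1}.
\]
\end{theorem}

\begin{proof}
Put $a=c^{2/(k-1)}>1$.

\emph{Upper bound for large $a$:} Let $V$ hold the $k$ leading right singular vectors of $A$, and let $0<\eta\le1/4$. The at most $k^2$ indices with $\|v_i\|^2>1/k$ become singletons. For every other nonzero row, round each coordinate of $v_i/\|v_i\|$ to an adjacent multiple of $\eta/\sqrt k$, independently and without bias. Call the result $z_i$, and put $d_i=\|v_i\|z_i-v_i$. Then
\[
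\|d_i\|\le\eta\|v_i\|,\qquad \EE[d_id_i^T]\preceq\frac{\eta^2\|v_i\|^2}{4k}I .
\]
For $B=\sum_id_id_i^T$, with the sum over the rounded rows, this gives $\|\EE B\|\le\eta^2/4$ and
\[
\EE\|B-\EE B\|_F^2\le\eta^4\sum_i\|v_i\|^4\le\eta^4 .
\]
Fix an outcome with $\|B\|\le2\eta^2$. Put indices with the same $z_i$ in one aggregate, with weights proportional to $\|v_i\|$, and normalize. Replacing each rounded row of $V$ by $\|v_i\|z_i^T$ produces a matrix with columns in $\range(P)$. Hence $1-\lambda(V,P)\le\|B\|\le2\eta^2$. By Lemma~\ref{lem:upper}(b), the error ratio is at most $1+11\eta^2$.

It remains to count the aggregates. The grid cubes centered at the distinct $z_i$ have disjoint interiors and lie between the spheres of radii $1-2\eta$ and $1+2\eta$. The unit ball has volume at most $(2\pi e/k)^{k/2}$. The number of aggregates is therefore at most
\[
k^2+4k(2\pi e)^{k/2}\Big(\frac3{2\eta}\Big)^{k-1}\le(\gamma/\eta)^{k-1}
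\]
for an absolute constant $\gamma\ge1$. Taking $\eta=\gamma/\sqrt a$, we obtain
\begin{equation}\label{eq:nearup}
\rho_\infty(k,c)\le1+11\gamma^2/a\qquad\text{if }a\ge16\gamma^2 .
\end{equation}

\emph{Lower bound:} The sine of the angle between two lines through the origin is a metric, since it is the norm of the difference of their projectors. The squared distance from a uniformly random line to a fixed line has density proportional to $u^{(k-3)/2}(1-u)^{-1/2}$ on $(0,1)$. The substitution $u=\eta^2u'$ shows that a ball of radius $\eta<1$ has measure at most $\eta^{k-1}$. With $\eta=(2c)^{-1/(k-1)}$, we can therefore choose greedily $2c$ unit vectors $x_j$ whose lines are at pairwise distance at least $\eta$.

Let the rows of $V$ be $\sqrt{k/n}\,(Rx_j)^T$, where $1\le j\le2c$, $R$ ranges over the signed permutation matrices, and $n=2c\cdot2^kk!$. By symmetry, $V^TV=I$. For any aggregation matrix with $c$ columns, the rows of $\Pi V$ lie on $c$ lines. For a fixed $R$, each of these lines is at distance less than $\eta/2$ from at most one of the vectors $Rx_j$. At least half of these vectors are thus at distance at least $\eta/2$ from all $c$ lines. Hence
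\[
k\big(1-\lambda(V,P)\big)\ge\|V-\Pi V\|_F^2\ge k\eta^2/8 .
\]
Since $\eta^2\ge1/(4a)$, we conclude that
\begin{equation}\label{eq:nearlow}
\rho_\infty(k,c)\ge1+\frac1{32a}.
\end{equation}

\emph{Combining the ranges:} By Theorem~\ref{thm:main}, $\rho_\infty\asymp1+1/\log a$. This is of order $1/(a-1)$ for $1<a\le16\gamma^2$, which proves the upper bound in that range. It also proves the lower bound for $a\le a_1$, where $a_1>1$ is an absolute constant small enough to ensure $\rho_\infty\ge2$. In the remaining ranges $a\asymp a-1$, and we use~\eqref{eq:nearup} and~\eqref{eq:nearlow}.
\end{proof}

Thus there are absolute constants $\gamma_1,\gamma_2>0$ such that, for $k\ge2$ and $c\ge2k$, a worst-case ratio of $1+\eps$ requires $c\ge(1+\gamma_1/\eps)^{(k-1)/2}$ and is achieved once $c\ge(1+\gamma_2/\eps)^{(k-1)/2}$.

\section{Applications}\label{sec:appl}

We now apply the bounds to the multilevel strategies considered in~\cite{US}.

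\paragraph{i. Number of levels -}
Let $n=2^sc$ with $c\ge2k$. By Theorem~\ref{thm:main}, the best $s$-level scheme has worst-case ratio of order $\min\{2^s,1+k/\log c\}$. The best scheme that keeps one column per pair has ratio of order $2^s$. Forming linear combinations thus improves the worst case by more than a constant only when $2^s$ is large compared with $1+k/\log c$.

\paragraph{ii. Sampling followed by coarsening -}
Suppose that a fraction $f$ of the columns is kept and $s$ complete levels follow, so that $c=fn/2^s\ge2k$. Then $r=c/f$. With the best possible sample, the ratio is of order
\[
\frac1f\min\Big\{2^s,\ 1+\frac k{\log(c/f)}\Big\}.
\]
This is also a lower bound for uniform sampling. In particular, no later coarsening recovers the factor $1/f$ lost in the sampling step.

\paragraph{iii. Comparison with oblivious sketches -}
Let $P\in\RR^{n\times c}$ be any random matrix, possibly dense, that is drawn independently of $A$. Some index $i$ has $\EE\,\Pi_{ii}\le c/n$. Choose $V$ with $e_i$ in its range. By Lemma~\ref{lem:lower} and Jensen's inequality, the worst-case expected ratio is at least $n/c$. For fixed $k$ and $c\ge2k$, the advantage of optimal coarsening over every oblivious sketch $AP$ therefore grows linearly with $n$.

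\paragraph{iv. One coarse matrix for all ranks -}
The coarse matrix in~\eqref{eq:US} does not depend on $k$, whereas that of Theorem~\ref{thm:main} does. The logarithmic gain in Lemma~\ref{lem:caps} can be used to remove this dependence.

\begin{corollary}
For every $A\in\RR^{m\times n}$ and $2\le c\le n$, there is an aggregation matrix $P\in\RR^{n\times c}$ such that
\[
\|A-H_kH_k^TA\|^2\le O(k)\,\|A-A_k\|^2\qquad\text{for all }1\le k\le c/2 .
\]
\end{corollary}

\begin{proof}
Let $V$ hold the $d=\lfloor c/2\rfloor$ leading right singular vectors of $A$. Put $\Lambda=\diag(1,1/2,\dots,1/d)$ and $W=V\Lambda^{1/2}$. Then $\|W\|=1$ and $\|W\|_F^2=O(\log c)$. Lemma~\ref{lem:caps} with $r=c$ gives $V^TFF^TV\succeq\Omega(1)\Lambda$. Theorem~\ref{thm:round} and (B1) then give a normalized $P$ with $c$ columns and $V^TPP^TV\succeq\Omega(1)\Lambda$. The leading $k\times k$ block of this matrix has smallest eigenvalue $\Omega(1/k)$. Apply Lemma~\ref{lem:upper}(a) for each $k$.
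\end{proof}

\section{Conclusion}

For $c\ge2k$, we determined the worst-case spectral error of matrix coarsening up to absolute constants, for every number of levels. Coarsening can achieve a relative error bound that is independent of the size of the matrix, which column selection and oblivious sketching cannot. The best such bound is of order $1+k/\log c$, so additional coarse columns improve it only slowly.

Three questions remain open. We have not determined the error for $k\le c<2k$. Our construction depends on the final number of columns, and we do not know whether one nested hierarchy can be optimal at all of its levels. Finally, the construction uses the singular vectors and has large constants. It would be useful to know how close an inexpensive matching rule can come to it.

{\small
\begin{thebibliography}{99}

\bibitem{AK} N.~Alon and B.~Klartag. Optimal compression of approximate inner products and dimension reduction. In \emph{FOCS}, 2017.

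\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem{BDM} C.~Boutsidis, P.~Drineas, and M.~Magdon-Ismail. Near-optimal column-based matrix reconstruction. \emph{SIAM J. Comput.}, 43(2), 2014. arXiv:1103.0995.

\bibitem{CSZ} J.~Chen, Y.~Saad, and Z.~Zhang. Graph coarsening: from scientific computing to machine learning. arXiv:2106.11863, 2021.

\bibitem{CMM} E.~Chlamtac, K.~Makarychev, and Y.~Makarychev. How to play unique games using embeddings. In \emph{FOCS}, 2006.

\bibitem{CNW} M.~B. Cohen, J.~Nelson, and D.~P. Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016. Full version: arXiv:1507.02268.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland, 2001.

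\bibitem{DKM} P.~Drineas, R.~Kannan, and M.~W. Mahoney. Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. \emph{SIAM J. Comput.}, 36(1), 2006.

\bibitem{EW} E.~N. Epperly and R.~J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

\bibitem{GL} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Springer, 2000.

\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53(2), 2011.

\bibitem{IVY} P.~Indyk, A.~Vakilian, and Y.~Yuan. Learning-based low-rank approximations. In \emph{NeurIPS}, 2019.

\bibitem{KMS} D.~Karger, R.~Motwani, and M.~Sudan. Approximate graph coloring by semidefinite programming. \emph{J. ACM}, 45(2), 1998.

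\bibitem{KLS} R.~Kyng, K.~Luh, and Z.~Song. Four deviations suffice for rank 1 matrices. \emph{Adv. Math.}, 375, 2020. arXiv:1901.06731.

\bibitem{LOT} J.~R. Lee, S.~Oveis Gharan, and L.~Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM}, 61(6), 2014.

\bibitem{LLLVW} Y.~Li, H.~Lin, S.~Liu, A.~Vakilian, and D.~P. Woodruff. Learning the positions in CountSketch. arXiv:2306.06611, 2023.

\bibitem{LRTV} A.~Louis, P.~Raghavendra, P.~Tetali, and S.~Vempala. Many sparse cuts via higher eigenvalues. In \emph{STOC}, 2012.

\bibitem{Loukas} A.~Loukas. Graph reduction with spectral and cut guarantees. \emph{J. Mach. Learn. Res.}, 20, 2019. arXiv:1808.10650.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7(2), 1986.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182(1), 2015.

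\bibitem{MO} A.~Mikhalev and I.~V. Oseledets. Rectangular maximum-volume submatrices and their applications. \emph{Linear Algebra Appl.}, 538, 2018.

\bibitem{US} S.~Ubaru and Y.~Saad. Sampling and multilevel coarsening algorithms for fast matrix approximations. \emph{Numer. Linear Algebra Appl.}, 26(3), 2019. arXiv:1711.00439.

\end{thebibliography}
}
\end{document}
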